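# Limits of Noise Tolerance for Phase Retrieval with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median-truncated Wirtinger flow recovers $x\in\mathbb R^n$ from $m$ Gaussian intensity measurements containing a fraction $s$ of outliers and bounded noise $w$. Its error is $O(\|w\|_\infty/\|x\|)$, provided that $\kappa=\|w\|_\infty/\|x\|^2$ is small. We determine how far the error bound and the restriction on $\kappa$ can be improved. For arbitrarily located outliers, both improve by a factor of order $\log\frac1{s+n/m}$ and no more. For locations independent of the measurement vectors, the factor is $\log(m/n)$, but a computational barrier appears. With $m=n^\alpha$, the threshold for efficient recovery is, to leading order, the solution $\kappa$ of
$$\int_{2\alpha}^{\kappa}\sqrt{1-2\alpha/u}\,du=\log(1/s).$$
We give a polynomial-time algorithm below this threshold, and statistical query and low-degree lower bounds above it. In this sense any constant fraction of outliers raises the measurement cost of efficient recovery from $e^{O(\kappa)}n$ to $n^{(1/2+o(1))\kappa}$. Below the threshold, the error improves by exactly the order $\sqrt{\log n}$ for efficient algorithms, against $\log n$ with unlimited computation.

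## 1 Introduction

Phase retrieval asks for a vector $x\in\mathbb R^n$, up to sign, given the intensities $(a_i^Tx)^2$, $i=1,\dots,m$. For independent $a_i\sim\mathcal N(0,I_n)$, it can be solved from nearly linearly many measurements by semidefinite programming [2] or gradient descent [3]. This paper concerns how much corruption such guarantees can survive.

### 1.1 Outliers Together with Bounded Noise

Zhang, Chi and Liang [1] studied the model
$$y_i=(a_i^Tx)^2+w_i+\eta_i,\qquad \operatorname{supp}\eta\subseteq S,\quad |S|\le sm. \tag{1}$$
The noise $w$ and the outlier values $\eta$ may depend on $x$ and on all the $a_i$. Their median-TWF algorithm has limiting error $O(\|w\|_\infty/\|x\|)$ when $m\gtrsim n\log n$ and both $s$ and $\kappa=\|w\|_\infty/\|x\|^2$ are small constants. It needs no knowledge of $s$ or $\|w\|_\infty$, and its guarantee is the same with or without outliers.

We ask whether the error can be made smaller, whether $\kappa$ can be large, and whether the outliers remain harmless once these improvements are sought. The answers depend on how $S$ is chosen.

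- **Arbitrary locations.** The set $S$ may depend on everything, as in the theorems of [1].
- **Fixed locations.** The set $S$ is unknown but independent of the $a_i$, as in the experiments of [1] and in [4, 5]. The values of $w$ and $\eta$ remain adversarial.

### 1.2 Bright Measurements

Bounded noise has little relative effect on a large intensity. If $\|x\|=1$, a clean measurement with $(a_i^Tx)^2>2\kappa$ cannot be confused with a dark one. Such *bright* measurements occur with probability about $e^{-\kappa}$, so they permit recovery for $\kappa$ up to order $\log(m/n)$.

Outliers at arbitrary locations can erase all bright measurements once $s$ exceeds their frequency. Outliers at fixed locations erase only a fraction $s$ of them. However, they can add false bright readings, arranged so that the vectors $a_i$ with a given reading have Gaussian low-order moments. The number of moments that can be matched is governed by
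$$\Psi(k,\kappa)=\int_k^\kappa\sqrt{1-k/u}\,du,\qquad \kappa\ge k\ge0.$$
Define $\kappa_*=\kappa_*(\alpha,s)>2\alpha$ by
$$\Psi(2\alpha,\kappa_*)=\log(1/s). \tag{2}$$

***Main Result (informal).*** For $m=n^\alpha$ and a small constant $s$, the limits are as follows.

| Setting | Largest $\kappa$ | Error, in units of $\lVert w\rVert_\infty/\lVert x\rVert$ |
|---|---|---|
| No outliers | $\asymp\log n$ | $\asymp1/\log n$ |
| Arbitrary locations | $\asymp\log(1/s)$ | $\asymp1/\log(1/s)$ |
| Fixed locations, unlimited computation | $\asymp\log n$ | $\asymp1/\log n$ |
| Fixed locations, efficient algorithms | $\kappa_*+O(\kappa_*^{1/3}\log\kappa_*)$ | $\asymp1/\sqrt{\log n}$ |

The first, second and fourth rows are attained in polynomial time. The lower bounds in the first three rows hold for all estimators. Those in the last row hold for statistical query algorithms, and the threshold also holds for low-degree tests.

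For fixed $s$ we have $\kappa_*=2\alpha+O(\alpha^{1/3})$. Efficient recovery at noise ratio $\kappa$ therefore takes
$$m=n^{\kappa/2+O(\kappa^{1/3}\log\kappa)}$$
measurements. Linearly many suffice if one removes either the outliers or the restriction on computation.

### 1.3 Related Work

Hand [4] and Huang, Li and Xu [6] obtain error $O(\|w\|_1/(m\|x\|))$ in the presence of outliers. For noise of constant magnitude this equals the bound of [1], and it does not tend to zero with $s+n/m$. Duchi and Ruan [5] treat randomly located outliers. Das and Batra [7] treat heavy-tailed noise with corrupted measurement vectors.

The closest earlier work is by Diakonikolas, Gao, Kane, Pensia and Xie [8]. For linear regression with clean covariates and contaminated responses, they show that consistent estimation is possible at a constant contamination rate, and they establish a superpolynomial information–computation gap. The hiding of a rare event behind label noise also appears for biased halfspaces with Massart noise [9], where the exponent is found up to constant factors. Our lower bound uses that mechanism. What is new is the leading constant of the exponent, its dependence (2) on $s$, an algorithm attaining it against adaptive corruption values, and the intermediate rate $1/\sqrt{\log n}$.

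Several tools are borrowed. The passage from matched moments to hardness follows [10, 11, 12]. Lemmas 1 and 2 are elementary forms of the Mhaskar–Saff inequality [13] and of the Plancherel–Rotach asymptotics. A logarithmic gain from oversampling under bounded noise is known for linear measurements [14]. Theorem 4 uses a fact from convex geometry [15], our selection step is a minimum distance rule [16], and initialization from the largest intensities appears in [17].

### 1.4 Paper Organization and Notations

Section 2 states the algorithms and results, and Section 3 collects the tools. Sections 4 and 5 give the proofs for arbitrary and fixed locations. Section 6 concludes, and the Appendix proves the lemmas.

We write $\operatorname{dist}(z,x)=\min_\pm\|z\pm x\|$ and $t_+=\max(t,0)$. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The matrix $A$ has rows $a_i^T$. Throughout, $a\sim\mathcal N(0,I_n)$, and $\xi\sim\mathcal N(0,1)$ has density $\phi$. The $h_j$ are the orthonormal Hermite polynomials. Indices outside $S$ are called *clean*. Constants $c,C$ are absolute unless indicated. Since $\|xx^T-zz^T\|_*=\|x-z\|\|x+z\|$,
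$$\tfrac12\|x\|\operatorname{dist}(z,x)\le\|xx^T-zz^T\|\le\operatorname{dist}(z,x)\big(2\|x\|+\operatorname{dist}(z,x)\big). \tag{3}$$

## 2 Algorithms and Performance Guarantees

The $a_i$ are independent standard Gaussian vectors, except in Theorem 4. We treat eigenvector computations and convex programs as solved exactly.

### 2.1 Hinge-PhaseLift Algorithm

The first algorithm modifies the program of [4] by ignoring residuals within the noise level.

> **Algorithm 1 (Hinge-PhaseLift).**
>
> **Input:** $y$, $A$, and a bound $\delta\ge\|w\|_\infty$.
>
> **Solve:** let $\hat X$ minimize $\sum_i(|y_i-a_i^TXa_i|-\delta)_+$ over $X\succeq0$.
>
> **Output:** $\hat x$ such that $\hat x\hat x^T$ is a best rank-one approximation of $\hat X$.

### 2.2 Cap-Median Algorithm

Put $R=\frac12\sqrt{\log(m/n)}$. The *cap* of a unit vector $u$ is $\mathcal C(u)=\{i:a_i^Tu\ge R\}$. Define
$$M(z,u)=\operatorname{med}\{y_i-(a_i^Tz)^2:\ i\in\mathcal C(u)\}.$$

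> **Algorithm 2 (Cap-Median).**
>
> **Input:** $y$, $A$, and a degree $d$.
>
> **Initialization:** for each set $U=\{i:y_i\ge y_j\}$, $j=1,\dots,m$, let $F$ maximize $\sum_{i\in U}F(a_i)^2$ among polynomials of degree at most $d$ with $\mathbb EF(a)^2=1$. Record an orthonormal eigenbasis of
> $$\Sigma_U=\frac{\sum_{i\in U}F(a_i)^2a_ia_i^T}{\sum_{i\in U}F(a_i)^2}.$$
> **Regression:** for each recorded vector $u$, add to a list $\mathcal Z$ a minimizer $z(u)$ of
> $$\sum_{i\in\mathcal C(u)}\big|\sqrt{(y_i)_+}-a_i^Tz\big|.$$
> **Selection:** for each pair $z,z'\in\mathcal Z$, add to a list $\mathcal U$ a unit eigenvector of $zz^T-z'z'^T$ whose eigenvalue has largest modulus.
>
> **Output:** the $\hat x\in\mathcal Z$ minimizing $\max_{u\in\mathcal U}|M(\hat x,u)|$.

In the Hermite basis, $F$ is a leading eigenvector of a matrix of order $\binom{n+d}d$. Our choice of $d$ makes this order at most $m$, so the running time is polynomial in $m$. The algorithm uses none of $s$, $\|w\|_\infty$ and $\|x\|$.

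### 2.3 Performance Guarantees

Let $L=\log\frac1{s+n/m}$.

**Theorem 1 (Arbitrary locations).** *Suppose that $L\ge C$. With probability at least $1-Ce^{-n}$, for all $x\ne0$ and all $w,\eta,S$ in (1) with $\|w\|_\infty\le\delta$, Algorithm 1 satisfies*
$$\operatorname{dist}(\hat x,x)\le\frac{C\delta}{L\|x\|}.$$

For fixed locations we allow any $0<s\le(1-\gamma)/2$, where $\gamma>0$ is a constant.

**Theorem 2 (Fixed locations, unlimited computation).** *Fix $S$ and let $m\ge C_\gamma n$. With probability at least $1-Ce^{-n}$, for all $x\neq0$ and all $w,\eta$ in (1), any minimizer $\hat x$ of $\max_{\|u\|=1}|M(z,u)|$ over $z\in\mathbb R^n$ satisfies*
$$\operatorname{dist}(\hat x,x)\le\frac{20\|w\|_\infty}{\|x\|\log(m/n)}.$$

In the results on efficient algorithms, $\alpha$ and $s$ are fixed, $m=\lceil n^\alpha\rceil$ and $n\to\infty$. For a sufficiently large constant $C_\gamma$, set
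$$\omega=C_\gamma\,\kappa_*^{1/3}\log\kappa_*.$$

**Theorem 3 (Fixed locations, polynomial time).** *Fix $S$, and let $\alpha>3$ and $d=\lceil\alpha\rceil-3$. With probability $1-o(1)$, for all $x\ne0$ and all $w,\eta$ in (1) with $\|w\|_\infty\le(\kappa_*-\omega)\|x\|^2$, Algorithm 2 satisfies*
$$\operatorname{dist}(\hat x,x)\le\frac{C_{\alpha,s}\|w\|_\infty}{\|x\|\sqrt{\log n}}.$$

### 2.4 Lower Bounds

The first bound holds for any vectors with $\|a_i\|\le2\sqrt n$. Gaussian vectors satisfy this with probability at least $1-me^{-n/2}$.

**Theorem 4 (All estimators).** *Let $n\ge C$, $L\ge1$ and $\max_i\|a_i\|\le2\sqrt n$. For all $r,\delta>0$ there are $x,x'$ of norm $r$ with*
$$\operatorname{dist}(x,x')\ge\min\{\sqrt2\,r,\ c\delta/(Lr)\},$$
*and a single vector $y$ that arises in (1) in two ways: from $x$ with $\|w\|_\infty\le\delta$ and $\eta=0$, and from $x'$ with $w=0$.*

Thus Theorem 1 is optimal up to a constant whenever $\delta\le L\|x\|^2$. Taking $s=0$ shows the same for Theorem 2.

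Theorem 4 also settles the limits of median-TWF. Consider any estimator that is not told $\delta$ and recovers every signal exactly under a fraction $s_0$ of outliers. It must return $\pm x'$ on this $y$. Its error on outlier-free data is then at least of order $\min\{r,\delta/(r\log(1/s_0))\}$, whatever $m$ is. So the median-TWF bound of [1] is optimal among such estimators.

A *statistical query algorithm with sample size $m$* [12] accesses the law of $(a,y)$ through adaptively chosen queries $q(a,y)\in[0,1]$. A query with mean $p$ may be answered by any number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$.

**Theorem 5 (Statistical queries).** *Let $\alpha>1$ and $\delta>0$. There are a random unit signal $x$ and a law for $(a,y)$ given $x$, in which $|w|\le\delta$ and outliers occur with probability $s/2$ independently of $a$, with the following property. For every algorithm making at most $\exp(n^{c_\alpha})$ queries with sample size $m$, there are valid answers such that, with probability $1-o(1)$:*

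*(a) if $\delta\ge\kappa_*+\omega$, then $\operatorname{dist}(\hat x,x)\ge1-o(1)$;*

*(b) otherwise, $\operatorname{dist}(\hat x,x)\ge c_{\alpha,s}\,\delta/\sqrt{\log n}$.*

The algorithm may know the entire construction apart from the value of $x$. In case (a) it does no better than returning zero. With probability $1-o(1)$, $m$ independent samples from this law form an instance of (1) with fixed locations.

**Theorem 6 (Low-degree tests).** *Draw $m$ independent samples from the instance of Theorem 5(a). Under the null law $\mathbb P_0$, let $A$ and $y$ have the same marginals but be independent. Uniformly over square-integrable $f(A,y)$ that are polynomials of degree at most $n^{c_\alpha}$ in $A$ and arbitrary in $y$,*
$$|\mathbb Ef-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

## 3 Preliminaries and Proof Roadmap

Both sides of the threshold (2) depend on how much Gaussian mass a polynomial can place in a tail. If every polynomial of degree about $2\alpha$ places much less than a fraction $s$ there, duality produces outliers that hide the bright measurements. If some square of that degree places a fraction $2s$ there, the initialization separates bright measurements from outliers. Section 3.1 gives these two estimates. Section 3.2 provides the tools that turn a weakly correlated direction into an accurate estimate.

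### 3.1 Polynomials in the Gaussian Tail

**Lemma 1.** *Let $\alpha>1$, $k=\lceil2\alpha\rceil$ and $\tau^2=2(\kappa_*+\omega)$. There is a function $K$ on $\{|t|\ge\tau\}$ such that*

1. *$|P(t)|\phi(t)\le K(t)\,\mathbb E|P(\xi)|$ for every polynomial $P$ of degree at most $k$;*
2. *$\int_{|t|\ge\tau}K(t)\,dt\le s/4$;*
3. *$K(t)\ge|t/\tau|^k\phi(t)$.*

**Lemma 2.** *Let $\alpha>3$, $d=\lceil\alpha\rceil-3$ and $\omega\le\kappa_*$. Some polynomial $P$ of degree at most $d$ satisfies*
$$\mathbb EP(\xi)^2=1,\qquad \mathbb E\big[P(\xi)^2\mathbf 1_{\{\xi^2>2\kappa_*-\omega\}}\big]\ge2s.$$

Both lemmas are proved in Appendix A.

### 3.2 Properties of Cap Medians

For fixed locations we enlarge $S$ to have $\lfloor sm\rfloor$ elements. The next lemma is proved in Appendix B.

**Lemma 3.** *Fix $S$ and let $m\ge n$. With probability at least $1-Ce^{-n}$, for $I\in\{S,S^c\}$, every intersection $B$ of at most five halfspaces, and every unit vector $h$,*
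$$\Big|\frac1m\sum_{i\in I}\mathbf 1_B(a_i)-\frac{|I|}m\mathbb P(a\in B)\Big|\le C(n/m)^{1/2},$$
$$\Big|\frac1m\sum_{i\in I}|a_i^Th|\mathbf 1_B(a_i)-\frac{|I|}m\mathbb E|a^Th|\mathbf 1_B(a)\Big|\le C(n/m)^{1/4}.$$

Let $p_R=\mathbb P(\xi\ge R)$. For large $m/n$ we have $p_R\ge(n/m)^{1/6}$, so both errors are $o(p_R)$ as $m/n\to\infty$. We also use $\mathbb E[(\xi-R)^2\mid\xi\ge R]\le1$.

**Proposition 1.** *Let $m\ge C_\gamma n$. On the event of Lemma 3, for all $x,z$ and all unit $u$, the matrix $H_z=xx^T-zz^T$ satisfies*
$$|M(z,u)-R^2u^TH_zu|\le\|w\|_\infty+\tfrac18R^2\|H_z\|.$$

*Proof.* Let $\Pi$ project onto a plane containing $x$ and $z$, and write $a=Ru+e$. Given $a^Tu\ge R$, the mean of $\|\Pi e\|^2$ is at most $3$. Hence, with conditional probability $1-O(R^{-2})$, the vector $\Pi e$ lies in a fixed square inscribed in the centered disc of radius $R/20$. In that case
$$|a^TH_za-R^2u^TH_zu|\le(2R\|\Pi e\|+\|\Pi e\|^2)\|H_z\|\le\tfrac18R^2\|H_z\|.$$
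The cap and the square are described by five halfspaces. By Lemma 3, clean indices of this kind make up a fraction at least $1-s-o(1)>1/2$ of $\mathcal C(u)$. Their residuals $a_i^TH_za_i+w_i$ lie in the claimed interval, and therefore so does the median. ∎

## 4 Proofs for Arbitrary Locations

### 4.1 Proof of Theorem 1

We need two uniform estimates. The Gaussian operator norm bound [18] and a union bound over $S$ give, with probability at least $1-Ce^{-n}$,
$$\max_{|S|\le sm}\Big\|\frac1m\sum_{i\in S}a_ia_i^T\Big\|\le C\Big(\frac nm+s\log\frac es\Big)\le CLe^{-L}. \tag{4}$$

Next, let $Z$ be the largest deviation of $\frac1m\sum_i(a_i^THa_i-t)_+$ from its mean, over symmetric $H$ with $\|H\|_*\le1$ and over $t\in[0,2L]$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle [19, Theorem 4.12] bound $(\mathbb EZ^n)^{1/n}$ by four times the $L^n$ norm of
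$$\Big\|\frac1m\sum_i\sigma_ia_ia_i^T\Big\|+2L\Big|\frac1m\sum_i\sigma_i\Big|.$$
This norm is at most $CL\sqrt{n/m}$, by Bernstein's inequality on a net of the sphere and Khintchine's inequality. By Markov's inequality, $Z\le CLe^{-L/2}$ with probability at least $1-e^{-n}$.

Now let $H=\hat X-xx^T$ and $N=\|H\|_*$. We claim that $\|H\|\le40\delta/L$, and may assume $N>\delta/L$.

A clean term of the objective vanishes at $xx^T$ and is at least $(|a_i^THa_i|-2\delta)_+$ at $\hat X$. A term in $S$ changes by at most $|a_i^THa_i|$. Optimality gives
$$\sum_{i=1}^m(|a_i^THa_i|-2\delta)_+\le2\sum_{i\in S}|a_i^THa_i|.$$
Apply (4) on the right, and the bound on $Z$ to $\pm H/N$ on the left. This yields
$$\mathbb E(|a^THa|-2\delta)_+\le\epsilon N,\qquad\epsilon=CLe^{-L/2}, \tag{5}$$
where the expectation is over $a$ alone.

By Jensen's inequality, $|\operatorname{tr}H|\le2\delta+\epsilon N$. Since $H$ has at most one negative eigenvalue, $N\le|\operatorname{tr}H|+2\|H\|$. As $\epsilon\le1/2$, we obtain $N\le4\delta+4\|H\|$.

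Let $g$ be the coordinate of $a$ along an eigenvector with eigenvalue $\pm\|H\|$. Then
$$\mathbb E[a^THa\mid g]=\pm\|H\|(g^2-1)+\operatorname{tr}H.$$
For large $L$, the event $g^2\ge1+L/2$ has probability at least $e^{-L/3}\ge\epsilon$. Conditional Jensen in (5) gives $\frac L2\|H\|-N-2\delta\le N$. Hence $\frac L2\|H\|\le10\delta+8\|H\|$, which proves the claim for $L\ge32$.

Finally $\|\hat x\hat x^T-xx^T\|\le2\|H\|$, and (3) completes the proof. ∎

### 4.2 Proof of Theorem 4

We first find a projection $\Pi$ onto a plane and a set $S$ with $|S|\le sm$ such that
$$\|\Pi a_i\|^2\le CL\qquad(i\notin S). \tag{6}$$

If $s\ge n/m$, take a uniformly random plane. Each index violates (6) with probability at most $e^{-L}/2\le s$, so some plane works.

If $s<n/m$, let $g$ be a standard Gaussian vector in a subspace of dimension at least $n-1$, and put $t^2=2\log(20m/n)$. Šidák's inequality states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
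$$\mathbb P\big(\max_i|a_i^Tg|\le2t\sqrt n\big)\ge(1-e^{-t^2/2})^m\ge e^{-n/10}>\mathbb P(\|g\|\le\sqrt n/2).$$
So the subspace contains a unit vector $u$ with $\max_i|a_i^Tu|\le4t$. Applying this to $\mathbb R^n$ and then to $u^\perp$ gives (6) with $S$ empty.

Choose $x,x'$ of norm $r$ in the plane with $\operatorname{dist}(x,x')=\min\{\sqrt2r,\delta/(2CLr)\}$. For $i\notin S$,
$$|(a_i^Tx)^2-(a_i^Tx')^2|\le CL\|x-x'\|\|x+x'\|\le\delta.$$
Set $y_i=(a_i^Tx')^2$ for $i\notin S$ and $y_i=(a_i^Tx)^2$ for $i\in S$. ∎

## 5 Proofs for Fixed Locations

### 5.1 Proof of Theorem 2

We analyze the selection rule for a general candidate set $\mathcal Z$. Let $\mathcal U$ be any set of unit vectors containing those specified in Algorithm 2. Let $\hat x$ minimize $D(z)=\max_{u\in\mathcal U}|M(z,u)|$ over $\mathcal Z$.

For any $z\in\mathcal Z$, Proposition 1 gives $D(z)\le\|w\|_\infty+\frac98R^2\|H_z\|$. The direction $u$ attached to the pair $(\hat x,z)$ satisfies
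$$|u^TH_{\hat x}u|\ge\|H_{\hat x}-H_z\|-\|H_z\|\ge\|H_{\hat x}\|-2\|H_z\|.$$
Hence $D(\hat x)\ge\frac78R^2\|H_{\hat x}\|-2R^2\|H_z\|-\|w\|_\infty$. Since $D(\hat x)\le D(z)$,
$$\|H_{\hat x}\|\le4\|H_z\|+\frac{10\|w\|_\infty}{\log(m/n)}. \tag{7}$$

For $\mathcal Z=\mathbb R^n$ and $\mathcal U$ the whole sphere, $D$ is a maximum of finitely many continuous functions. It is coercive by Proposition 1, so a minimizer exists. Take $z=x$ in (7) and apply (3). ∎

### 5.2 Proof of Theorem 3

By homogeneity, let $\|x\|=1$. The hypothesis implies $\omega\le\kappa_*$.

**Step 1: empirical norms of polynomials.** Gaussian hypercontractivity states that $\|Q\|_{L^q}\le(q-1)^{\deg Q/2}\|Q\|_{L^2}$ for polynomials $Q$ and $q\ge2$. Rudelson's theorem [20] states that $m'$ independent copies of an isotropic vector $\Phi$ of dimension at most $m'$ satisfy
$$\mathbb E\Big\|\frac1{m'}\sum_i\Phi_i\Phi_i^T-I\Big\|\le C\sqrt{\frac{\log m'}{m'}}\big(\mathbb E\|\Phi\|^{\log m'}\big)^{1/\log m'},$$
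provided the right side is less than one.

Let $\Phi$ list the orthonormal Hermite polynomials in $a$ of degree at most $d+2$. By hypercontractivity, the last factor is at most $n^{(d+2)/2}$ times a power of $\log n$ when $m'\asymp m$. Since $d+2<\alpha$, the right side tends to zero. So with probability $1-o(1)$, every $Q$ of degree at most $d+2$ satisfies
$$\frac1m\sum_{i\in S}Q(a_i)^2\le(s+o(1))\mathbb EQ^2,\qquad\frac1m\sum_{i=1}^mQ(a_i)^2\le2\,\mathbb EQ^2. \tag{8}$$
We work on this event and that of Lemma 3. Neither depends on $x$, $w$ or $\eta$.

**Step 2: initialization.** Consider $U=\{i:y_i>\kappa_*\}$. Since $\|w\|_\infty\le\kappa_*-\omega$, every clean index satisfies
$$(a_i^Tx)^2>2\kappa_*-\omega\ \Longrightarrow\ i\in U\ \Longrightarrow\ (a_i^Tx)^2>\omega. \tag{9}$$
Let $F$ be the maximizer for $U$, and put $\Lambda=\frac1m\sum_{i\in U}F(a_i)^2$.

By Lemma 3, the empirical distribution function of $\{a_i^Tx\}_{i\notin S}$ converges to that of $\xi$, uniformly in $x$. Take $P$ from Lemma 2, and approximate $P(t)^2\mathbf 1_{\{t^2>2\kappa_*-\omega\}}$ from below by step functions. Using $P(a^Tx)$ as a competitor to $F$, we get
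$$\Lambda\ge2s(1-s)-o(1)\ge s.$$
In particular $U$ is nonempty, so the algorithm examines it.

By (8), the outliers contribute at most $s+o(1)$ to $\Lambda$. Clean indices therefore carry a share at least $\frac{1-2s}{2(1-s)}-o(1)\ge\gamma/2$ of the weight in $\Sigma_U$. By (9),
$$x^T\Sigma_Ux\ge\gamma\omega/2\ge3. \tag{10}$$

The adversary may create other large eigenvalues, so we bound their total. Let $(\lambda_j,u_j)$ be the eigenpairs of $\Sigma_U$. Let $\Pi$ project onto the eigenvectors with $\lambda_j>2$, let $r\ge1$ be its rank, and put $q(a)=\|\Pi a\|^2$. We have $q-2r\le(q-r)^2/(4r)$ and $\mathbb E(q-r)^2=2r$. Applying (8) to $F\cdot(q-r)$, followed by Cauchy–Schwarz and hypercontractivity, gives
$$\sum_j(\lambda_j-2)_+=\frac1{m\Lambda}\sum_{i\in U}F(a_i)^2\big(q(a_i)-2r\big)\le\frac{\mathbb E[F^2(q-r)^2]}{2r\Lambda}\le\frac{3^{d+2}}s.$$
On the other hand, (10) gives $\sum_j(\lambda_j-2)_+(u_j^Tx)^2\ge1$. After replacing $x$ by $-x$ if necessary, some recorded vector $u$ therefore satisfies
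$$\rho:=u^Tx\ge(s/3^{d+2})^{1/2}.$$

**Step 3: regression on the cap of $u$.** Call $i\in\mathcal C(u)$ *good* if it is clean and $a_i^Tx\ge\rho R/2$. Call the other indices of the cap *bad*. A good index satisfies
$$\big|\sqrt{(y_i)_+}-a_i^Tx\big|\le\frac{2\|w\|_\infty}{\rho R}. \tag{11}$$

For a unit vector $h$, let $h_\perp$ be its component orthogonal to $u$, and put $\mu=\mathbb E[\,|a^Th|\mid a^Tu\ge R\,]$. Then
$$\mu\ge\max\{R|h^Tu|,\ \sqrt{2/\pi}\,\|h_\perp\|\}\ge\tfrac12.$$
The conditional $L^2$ norm of $a^Th$ is at most $(R+1)|h^Tu|+\|h_\perp\|\le4\mu$. The event $a^Tx<\rho R/2$ has conditional probability at most $e^{-\rho^2R^2/8}$. By Cauchy–Schwarz and Lemma 3, for large $n$ and all unit $h$,
$$\frac1m\sum_{\rm good}|a_i^Th|-\frac1m\sum_{\rm bad}|a_i^Th|\ge p_R\,\mu\big(\gamma-8e^{-\rho^2R^2/16}\big)-o(p_R)\ge\frac{\gamma p_R}4.$$

Compare the regression objective at $z(u)$ and at $x$. The triangle inequality, (11) and $|\mathcal C(u)|\le2p_Rm$ give
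$$\frac{\gamma p_R}4\|z(u)-x\|\le2\cdot2p_R\cdot\frac{2\|w\|_\infty}{\rho R}.$$
Thus $\|z(u)-x\|\le32\|w\|_\infty/(\gamma\rho R)$, which is less than one for large $n$. Since $R\asymp_\alpha\sqrt{\log n}$, the theorem follows from (7) with $z=z(u)$, together with (3). ∎

### 5.3 Proof of Theorem 5

Take $k$, $\tau$ and $K$ from Lemma 1, and note that $k\ge3$.

**Step 1: a label that hides $k$ moments.** Partition $\mathbb R$ into $I_0=(-\tau,\tau)$ and the cells
$$I_b=\{t:\ bt>0,\ |b|\tau^2\le t^2<(|b|+1)\tau^2\},\qquad b\in\mathbb Z\setminus\{0\}.$$
For $b\ne0$, put $\epsilon_b=\int_{I_b}K$. On polynomials of degree at most $k$, the functional $P\mapsto\mathbb E[P\mathbf 1_{I_b}]$ has norm at most $\epsilon_b$ with respect to $L^1(\phi)$. By the Hahn–Banach theorem, there is a function $\psi_b$ with $|\psi_b|\le\epsilon_b$ and
$$\mathbb E[P\psi_b]=\mathbb E[P\mathbf 1_{I_b}]\qquad(\deg P\le k).$$

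Given $\xi$, draw a label $b$ as follows.

- With probability $1-s/2$ the sample is clean, and $b$ indexes the cell containing $\xi$.
- Otherwise it is an outlier. Each $b\neq0$ is drawn with probability $(2/s-1)(\epsilon_b-\psi_b(\xi))$, and $b=0$ with the remaining probability.

This is well defined because $\sum_b\epsilon_b\le s/4$. The conditional probability of a label $b\ne0$ is
$$p_b(\xi)=(1-s/2)\big(\mathbf 1_{I_b}(\xi)+\epsilon_b-\psi_b(\xi)\big).$$
It has mean $\pi_b=(1-s/2)\epsilon_b$ and is orthogonal to $h_1,\dots,h_k$. The same orthogonality holds for $p_0=1-\sum_{b\ne0}p_b$, whose mean $\pi_0$ is at least $1/2$. Consequently
$$\nu_j:=\mathbb E\big(\mathbb E[h_j(\xi)\mid b]\big)^2\le1,\qquad\nu_1=\dots=\nu_k=0.$$
By the third part of Lemma 1, $\mathbb P(\xi\in I_b)/\epsilon_b\le|b|^{-k/2}$. Parseval's identity gives
$$\sum_{j\ge0}\nu_j=\sum_b\frac{\mathbb Ep_b^2}{\pi_b}\le2+\sum_{b\ne0}\big(2|b|^{-k/2}+8\epsilon_b\big)\le C.$$

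**Step 2: the measurements.** Let $v$ be uniform on the unit sphere of $\mathbb R^{n-1}$, and set
$$x=(\sqrt{1-\beta^2},\ \beta v),\qquad a=(g,a'),\qquad\xi=a'^Tv.$$
Draw $b$ as above. Let $y$ be the midpoint of the range of $(\sqrt{1-\beta^2}\,g+\beta t)^2$ over $t\in I_b$. This is a function of $(g,b)$ that does not involve $v$. Within a cell, $t$ varies by at most $2\tau$ and $t^2$ by at most $\tau^2$. Hence a clean sample has
$$|w|\le2\beta\sqrt{1-\beta^2}\,|g|\tau+\beta^2\tau^2/2.$$

In case (a), take $\beta=1$. Then $|w|\le\tau^2/2\le\delta$.

In case (b), take $G=2\sqrt{\log m}$ and $\beta=\delta/(4G\tau)$. For large $n$ we have $|w|\le\delta$ whenever $|g|\le G$. When $|g|>G$, let clean samples report their exact intensity instead. This modification changes the mean of any query by at most $m^{-2}$.

**Step 3: the queries.** Let $\mathbb P_v$ be the law of $(a,b)$, and let $\mathbb P_0$ be the product of its marginals. The likelihood ratio is $\ell_v=p_b(a'^Tv)/\pi_b$. Its Hermite expansion gives
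$$\mathbb E_0[(\ell_v-1)(\ell_{v'}-1)]=\sum_{j>k}\nu_j(v^Tv')^j\le C|v^Tv'|^{k+1}. \tag{12}$$

Fix a query $q$, viewed as a function of $(a,b)$ through the unmodified $y$. Replacing $q$ by $1-q$ if needed, assume that $q_0:=\mathbb E_0q\le1/2$. Let $V$ be the set of $v$ with $\mathbb E_vq-q_0>\sqrt{q_0/(100m)}$, and suppose that it has measure $\mu(V)>0$.

Average over $V$, and apply Cauchy–Schwarz and (12). For any $t>0$ and independent uniform $v,v'$,
$$\frac1{100m}\le\mathbb E_0\big(\mathbb E_{v\in V}\ell_v-1\big)^2\le Ct^{k+1}+C\,\frac{\mathbb P(|v^Tv'|>t)}{\mu(V)^2}.$$
Take $t=n^{-1/2+1/(4k+4)}$. Since $k\ge2\alpha$, we have $t^{k+1}\le n^{-\alpha-1/4}=o(1/m)$. Also $\mathbb P(|v^Tv'|>t)\le2e^{-(n-1)t^2/2}$. Therefore $\mu(V)\le\exp(-cn^{1/(2k+2)})$ for large $n$. Deviations of the opposite sign obey the same bound.

Outside these two sets, the true mean $p$ of the query satisfies
$$|p-q_0|\le\sqrt{q_0/(100m)}+m^{-2}.$$
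If $q_0\le25/m$, this is at most $1/m$. Otherwise it is at most $\frac15\sqrt{q_0/m}\le q_0/25$, and $p(1-p)\ge q_0/4$. In both cases $q_0$ is a valid answer.

Condition on the algorithm's randomness, and answer every query by its mean under $\mathbb P_0$. The resulting queries and output do not depend on $v$. By a union bound, all answers are valid with probability $1-o(1)$ when $c_\alpha<1/(2k+2)$.

The last $n-1$ coordinates of this output lie on a fixed line. With probability $1-o(1)$, the vector $\beta v$ is at distance $(1-o(1))\beta$ from that line. Hence $\operatorname{dist}(\hat x,x)\ge(1-o(1))\beta$, which proves both cases. ∎

### 5.4 Proof of Theorem 6

Let $D=\lfloor n^{c_\alpha}\rfloor$. Let $\ell^{\le D}$ be the projection, in $L^2(\mathbb P_0)$, of the $m$-sample likelihood ratio onto functions of degree at most $D$ in $A$. The expansion used in (12) gives
$$\|\ell^{\le D}-1\|^2=\sum_{J=1}^D\mathbb E(v^Tv')^J\sum_{j_1+\dots+j_m=J}\ \prod_i\nu_{j_i}.$$
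Each product is at most one. It vanishes unless every nonzero $j_i$ exceeds $k$, and the number of such tuples is at most
$$\sum_{r\le J/(k+1)}\binom mr\binom{J-1}{r-1}\le2^Jm^{J/(k+1)}.$$
Since $|\mathbb E(v^Tv')^J|\le(J/(n-1))^{J/2}$,
$$\|\ell^{\le D}-1\|^2\le\sum_{J\ge1}\Big(\frac{4Dm^{2/(k+1)}}{n-1}\Big)^{J/2}=o(1),$$
where we used $m^{2/(k+1)}=O(n^{1-1/(k+1)})$. Cauchy–Schwarz completes the proof. ∎

## 6 Conclusions

For arbitrarily located outliers, the error bound of median-TWF is optimal among estimators that correct a constant fraction of outliers without knowing the noise level. Knowing that level improves it by a factor of order $\log\frac1{s+n/m}$. For fixed locations, the outliers are statistically harmless but computationally costly, and (2) gives the trade-off among noise, outliers and measurements.

Three questions remain open. The threshold is located only within $O(\kappa_*^{1/3}\log\kappa_*)$, so it is sharp only as $\kappa_*$ grows. Algorithm 2 is analyzed only for $\alpha>3$. Finally, the computational lower bounds cover statistical queries and low-degree tests, and we have no reduction extending them to all polynomial-time algorithms.

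## Appendix

## A Proofs of the Polynomial Estimates

Substituting $\kappa=k\cosh^2\theta$ gives
$$\Psi(k,\kappa)=k\big(\tfrac12\sinh2\theta-\theta\big),\qquad\partial_k\Psi=-\theta. \tag{13}$$
For $k\ge1$ we have $\theta\le\log(2\sqrt\kappa)$. Directly from the integral, for $k\le\kappa'\le\kappa$,
$$\Psi(k,\kappa)-\Psi(k,\kappa')\ge\tfrac23(\kappa-\kappa')^{3/2}\kappa^{-1/2}. \tag{14}$$

### A.1 Proof of Lemma 1

Let $\kappa_1=\kappa_*+\omega\ge k+1$, and define $K(t)=2\sqrt k\,e^{-\Psi(k,t^2/2)}$.

For the first part, consider the entire function
$$G(\zeta)=\zeta^kP\big(\sqrt{k/2}\,(\zeta+\zeta^{-1})\big)\,e^{-k(1+\zeta^2)/2}\,(1-\zeta^2).$$
With $t=\sqrt{2k}\cos\vartheta$ we have $|G(e^{i\vartheta})|=2|P(t)|e^{-t^2/2}|\sin\vartheta|$. Thus
$$\int_0^{2\pi}|G(e^{i\vartheta})|\,d\vartheta\le\frac4{\sqrt{2k}}\int_{\mathbb R}|P(t)|e^{-t^2/2}dt.$$
With $t=\sqrt{2k}\cosh\theta$, equation (13) gives
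$$|G(e^{-\theta})|=|P(t)|e^{-t^2/2}\,e^{\Psi(k,t^2/2)}(1-e^{-2\theta}).$$
Cauchy's integral formula on the unit circle now yields
$$|P(t)|\phi(t)\le\frac2{\pi\sqrt{2k}}\cdot\frac{e^{-\Psi(k,t^2/2)}}{(1-e^{-\theta})(1-e^{-2\theta})}\,\mathbb E|P(\xi)|.$$
For $t\ge\tau$ we have $(1-e^{-\theta})(1-e^{-2\theta})\ge\frac12\tanh^2\theta\ge\frac1{2(k+1)}$. This proves the first part, with negative $t$ following by reflection.

For the second part, $\partial_u\Psi(k,u)\ge(k+1)^{-1/2}$ when $u\ge\kappa_1$. Hence
$$\int_{|t|\ge\tau}K=4\sqrt k\int_{\kappa_1}^\infty\frac{e^{-\Psi(k,u)}}{\sqrt{2u}}\,du\le3\sqrt{\kappa_1}\,e^{-\Psi(k,\kappa_1)}.$$
By (2), (13) and (14),
$$\Psi(k,\kappa_1)\ge\log(1/s)+\tfrac23\omega^{3/2}\kappa_1^{-1/2}-\log(2\sqrt{\kappa_1}).$$
It suffices to show that the middle term is at least $\log(24\kappa_1)$. If $\omega\le\kappa_*$, that term is at least $\frac{\sqrt2}3(C_\gamma\log\kappa_*)^{3/2}$. Otherwise it is at least $\frac{\sqrt2}3\omega$. Both bounds suffice for large $C_\gamma$.

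For the third part, $\sqrt{1-k/u}\le1-k/(2u)$ gives $\Psi(k,\kappa)\le\kappa-\frac k2\log(\kappa/k)$. The claim follows because $\tau^2\ge2k$. ∎

### A.2 Proof of Lemma 2

Put $\kappa_2=\kappa_*-\omega/4$.

**Case 1: $\kappa_2\ge2\alpha$.** We take $P=h_d$. Fix $t\ge2\sqrt d$. For real $j\in[0,d]$, let $\varrho_j=(t+\sqrt{t^2-4j})/2$. This quantity decreases in $j$ and satisfies $\varrho_j=t-j/\varrho_j$.

The ratios $r_j=\mathrm{He}_j(t)/\mathrm{He}_{j-1}(t)$ of monic Hermite polynomials obey $r_1=t$ and $r_{j+1}=t-j/r_j$. By induction $r_{j+1}\ge\varrho_j$, so $\mathrm{He}_d(t)\ge\exp\int_0^d\log\varrho_j\,dj$.

We also have $d!\le e\sqrt d\,\exp\int_0^d\log j\,dj$. Since $\log(\varrho_j/\sqrt j)=\operatorname{arccosh}(t/(2\sqrt j))$, equation (13) gives
$$2\int_0^d\log(\varrho_j/\sqrt j)\,dj=t^2/2-\Psi(2d,t^2/2).$$
Therefore
$$h_d(t)^2\phi(t)\ge\frac{e^{-\Psi(2d,t^2/2)}}{7\sqrt d}.$$
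Integrating over $\kappa_2<t^2/2<\kappa_2+1$, and using $\partial_\kappa\Psi\le1$ and $\kappa_2\ge2d\ge2$, we find
$$\mathbb E\big[h_d(\xi)^2\mathbf 1_{\{\xi^2>2\kappa_2\}}\big]\ge\frac{e^{-\Psi(2d,\kappa_2)}}{12\kappa_2}.$$
Since $2\alpha-2d\le6$, equations (2), (13) and (14) give, for large $C_\gamma$,
$$\Psi(2d,\kappa_2)\le\log\frac1s-\frac{(C_\gamma\log\kappa_*)^{3/2}}{12}+6\log(2\sqrt{\kappa_*})\le\log\frac1{24\kappa_*s}.$$
So the tail mass is at least $2s$. As $2\kappa_2>2\kappa_*-\omega$, the claim follows.

**Case 2: $\kappa_2<2\alpha$.** Here $2\kappa_*-\omega<4d+12-\omega/2$. We construct a polynomial concentrated near $2\sqrt d$.

Let $W=\lceil d^{1/3}\rceil+1$. Set $c_j=\sin^2(\pi(d+1-j)/W)$ for $d+1-W\le j\le d+1$, and $c_j=0$ otherwise. Then $\sum_jc_j^2\asymp W$, the second differences of $(c_j)$ are $O(W^{-2})$, and $\sum_jc_jh_j$ has degree at most $d$.

By the three-term recurrence, the coefficient of $h_j$ in $(t-2\sqrt d)\sum_ic_ih_i(t)$ is
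$$\sqrt j\,c_{j-1}+\sqrt{j+1}\,c_{j+1}-2\sqrt d\,c_j=O\big(\sqrt d/W^2+W/\sqrt d\big)=O(d^{-1/6}).$$
Only $O(W)$ of these coefficients are nonzero. After normalization we obtain $P$ with $\mathbb EP^2=1$ and $\mathbb E[P^2(\xi-2\sqrt d)^2]\le Cd^{-1/3}$.

By Chebyshev's inequality, the density $P^2\phi$ gives mass at least $1-\gamma\ge2s$ to the interval $|t-2\sqrt d|\le\sqrt{C/\gamma}\,d^{-1/6}$. On this interval, for large $C_\gamma$,
$$t^2\ge4d-4\sqrt{C/\gamma}\,d^{1/3}\ge4d+12-\omega/2>2\kappa_*-\omega.\qquad∎$$

## B Proof of Lemma 3

For a class of sets of VC dimension $v$ and at most $m$ independent samples, the expected largest deviation of a sample count from its mean is $O(\sqrt{vm})$ [18, Section 8.3]. Intersections of six halfspaces have VC dimension $O(n)$. Together with the bounded differences inequality, this proves the first estimate, even for six halfspaces.

The set $B\cap\{|a^Th|>t\}$ is a disjoint union of two such intersections. Integrating over $t\in[0,T]$ bounds the deviation for $\min(|a^Th|,T)\mathbf 1_B$ by $CT\sqrt{n/m}$.

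The remainder is at most $(a^Th)^2/T$. Its expectation and its empirical mean are both $O(1/T)$ on the event $\|A\|^2\le Cm$, which has probability at least $1-e^{-n}$. Taking $T=(m/n)^{1/4}$ proves the second estimate. ∎
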